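# Worst-Case Convergence Rates of SOMA for Any Number of Confidential Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian inference from privatized data often requires imputing $n$ confidential records from a noisy release. Xiong and Ju bounded the convergence rates of their SOMA sampler and of two Metropolis-within-Gibbs samplers under $\epsilon$-differential privacy when $n=2$, and left $n>2$ open. We treat every $n$ under the same hypothesis. For SOMA and random scan, the worst-case relaxation time is $n\cosh^{n-1}(\epsilon/2)/(1+\epsilon\sqrt n)$, up to a factor $O(e^{2\epsilon})$ independent of $n$. Systematic scan has the same exponential order. For $n=2$, we strictly improve all three bounds at every $\epsilon>0$. We also show that the two-component worst case is $e^{5\epsilon/4}$ up to a factor $O((1+\epsilon)^2)$, where the earlier bounds gave $e^{3\epsilon}$ for SOMA and $e^{2\epsilon}$ for the other samplers.

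## 1 INTRODUCTION

An analyst who sees only a privatized summary can recover the Bayesian posterior by treating the confidential records as missing data. The data augmentation method of Ju et al. (2022) alternates between updating the parameters and imputing the records. Its imputation step is an independent-Metropolis-within-Gibbs (IMwG) sampler, run with a random scan (Ran-IMwG) or a systematic scan (Sys-IMwG).

Xiong and Ju (2025) introduced the Single-Offer-Multiple-Attempts (SOMA) sampler, in which one proposed record competes for all $n$ positions. Assuming only $\epsilon$-differential privacy ($\epsilon$-DP), they bounded the convergence rates of the three samplers for $n=2$. They asked for an extension to larger $n$, where their coupling estimates do not give contraction.

This paper makes three contributions.

- First, we prove a Poincaré inequality for every imputation distribution arising from an $\epsilon$-DP release. Its dependence on $n$ is optimal, including the polynomial prefactor.
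- Second, we determine the worst-case relaxation times of SOMA and Ran-IMwG for all $n$, up to universal constants when $\epsilon\le1$ and up to $O(e^{2\epsilon})$ in general. For Sys-IMwG we determine the exponential order.
- Finally, for $n=2$ we improve each bound of Xiong and Ju at every privacy level, and identify $5/4$ as the exact exponent for large $\epsilon$.

Section 2 sets up the problem and reviews known bounds. Section 3 presents the Poincaré inequality, and Section 4 the convergence rates. All proofs are in the appendix.

## 2 PROBLEM FORMULATION AND KNOWN BOUNDS

Throughout, $n\ge2$, $\epsilon>0$, $M=e^\epsilon$ and $\bar\epsilon=\min(\epsilon,1)$. The letters $c,C$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$.

### 2.1 Privacy and the Imputation Target

Records lie in a standard Borel space $\mathbb X$ and have model distribution $f$. Put $\mu=f^{\otimes n}$. The model parameter and the release are fixed, and $\eta(x)>0$ is the likelihood of the release given $x\in\mathbb X^n$. The target is $\pi\propto\eta\mu$. Unless stated otherwise, we scale $\eta$ so that $\pi=\eta\mu$.

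As in Xiong and Ju, $\eta$ is permutation invariant and satisfies $\epsilon$-DP in the form
$$\eta([x_{-i},y])\le M\eta(x)\qquad\text{for all }x,i,y. \tag{1}$$
Here $[x_{-i},y]$ is $x$ with its $i$-th record replaced by $y$. Every such $\eta$ arises from an $\epsilon$-DP mechanism: release one bit, equal to $1$ with probability $\eta(x)/(2\sup\eta)$.

### 2.2 SOMA and Metropolis-within-Gibbs

Each iteration draws an offer $y\sim f$. Let $w_0=\eta(x)$, $w_i=\eta([x_{-i},y])$ and $W=\sum_{i=1}^nw_i$.

SOMA selects $i$ with probability $w_i/W$, and then replaces $x_i$ by $y$ with probability $\min\{1,W/(W+w_0-w_i)\}$. The IMwG kernel $P_i$ replaces $x_i$ with probability $\min\{1,w_i/w_0\}$. Ran-IMwG uses $n^{-1}\sum_iP_i$, and Sys-IMwG applies $P_1,\dots,P_n$ cyclically.

SOMA and Ran-IMwG are reversible. Their probabilities of replacing $x_i$, given the offer, are
$$p_i^{\rm SOMA}(x,y)=\frac{w_i}{\max(w_0,w_i)+W-w_i},\qquad p_i^{\rm RAN}(x,y)=\frac1n\min\Big\{1,\frac{w_i}{w_0}\Big\}.$$
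Any two of $w_0,\dots,w_n$ are within a factor $M$. Both samplers therefore satisfy
$$w_0\,p_i(x,y)\ge\frac{\max(w_0,w_i)}{nM}. \tag{2}$$

### 2.3 Convergence Rates

**Definition 1 (Worst-case relaxation time).** Let $P^t(\cdot\mid x)$ be the law after $t$ iterations, each using one offer. The convergence rate is
$$r=\limsup_{t\to\infty}\ \sup_x\|P^t(\cdot\mid x)-\pi\|_{\rm TV}^{1/t}.$$
The worst-case relaxation time $T(n,\epsilon)$ is the supremum of $1/(1-r)$ over all $\mathbb X,f,\eta$ as in Section 2.1.

For $n=2$, Xiong and Ju (2025, Section 4.2) give
$$\begin{gathered}r_{\rm SOMA}\le\frac{M^2+3M-2+\sqrt{M^4+2M^3+9M^2-8M}}{2(M+1)^2},\\ r_{\rm RAN}\le\frac{3M-2+\sqrt{M^2+4M-4}}{4M},\qquad r_{\rm SYS}\le\sqrt{1-M^{-2}}.\end{gathered}\tag{3}$$
These correspond to relaxation times of order $M^3$, $M^2$ and $M^2$.

For general $n$, the perturbation principle of Holley and Stroock (1987) gives Ran-IMwG a spectral gap of at least $e^{-n\epsilon}/n$. Dobrushin's condition, and the small-Hessian condition of Anari et al. (2023) for binary records, follow from (1) only when $\epsilon=O(1/n)$.

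## 3 A POINCARÉ INEQUALITY FOR PRIVATIZED DATA

Inner products and norms are those of $L^2(\pi)$. Define
$$\mathcal D(g)=\frac12\sum_{i=1}^n\iint\max(w_0,w_i)\,\big(g(x)-g([x_{-i},y])\big)^2\,\mu(dx)f(dy).$$
By (2), SOMA and Ran-IMwG satisfy
$$\langle g,(I-P)g\rangle\ge\mathcal D(g)/(nM). \tag{4}$$

**Theorem 2 (Poincaré inequality).** Suppose $\eta$ satisfies (1), with or without permutation invariance. For every $g\in L^2(\pi)$,
$$\operatorname{Var}_\pi(g)\le C(1+\epsilon)\,\frac{\cosh^n(\epsilon/2)}{1+\bar\epsilon\sqrt n}\,\mathcal D(g).$$

The proof, in Appendix A.1, couples a dataset from $\{g>0\}$ with one from $\{g<0\}$. It turns the first into the second by switching records at random times. The odds of having switched a record are proportional to a ratio of conditional densities, which limits the cost of each record to $\cosh(\epsilon/2)$.

**Remark 1.** Bounding a variance along random paths is classical (Diaconis and Stroock, 1991), and sequential maximal coupling goes back to Marton (1986). The closest construction is that of Gozlan et al. (2014), who combine sequential couplings with binomial interpolation to prove displacement convexity of entropy on product graphs; see also Samson (2020). Our density-dependent switching times give a bound for every nonnegative test function (Lemma 9), which is what the path argument needs.

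**Remark 2.** Perturbations of diffusions by Lipschitz potentials are covered by Aida and Shigekawa (1994) and Cattiaux and Guillin (2021). Those results rest on the chain rule, together with a logarithmic Sobolev inequality or further restrictions on the perturbation. Resampling a record has no chain rule, and satisfies no logarithmic Sobolev inequality when $f$ is nonatomic.

## 4 CONVERGENCE OF SOMA AND IMwG

### 4.1 Any Number of Components

**Theorem 3 (Worst-case convergence rate).** Let
$$\Lambda=\frac{n\cosh^{n-1}(\epsilon/2)}{1+\epsilon\sqrt n}.$$
For all $n\ge2$ and $\epsilon>0$,
$$c\Lambda\le T_{\rm SOMA}(n,\epsilon),\ T_{\rm RAN}(n,\epsilon)\le Ce^{2\epsilon}\Lambda,$$
$$c\Lambda/n\le T_{\rm SYS}(n,\epsilon)\le Ce^{2\epsilon}n^2\Lambda.$$
The lower bounds hold for binary records and a single statistic released with Laplace noise.

See Appendix A.3 for the proof. The following is immediate from the form of $\Lambda$.

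**Corollary 4.** For fixed $\epsilon$, all three samplers satisfy $n^{-1}\log T(n,\epsilon)\to\log\cosh(\epsilon/2)$. For a sequence $\epsilon_n$, their worst-case relaxation times are polynomially bounded if and only if $\epsilon_n=O(\sqrt{\log n/n})$. Those of SOMA and Ran-IMwG are $O(n)$ if and only if $\epsilon_n=O(1/\sqrt n)$.

**Remark 3.** At $\epsilon=1$, the exponential factor is about $1.128^n$, compared with $2.718^n$ from the perturbation principle. Xiong and Ju show that the acceptance probability of SOMA tends to one as $n\to\infty$. Theorem 3 shows that, at fixed $\epsilon$, this improves the worst-case relaxation time over Ran-IMwG by at most a constant factor.

### 4.2 Two Components

**Theorem 5 (Explicit rates).** Let $n=2$ and $\rho=(M-1)/(M+1)$. Then
$$r_{\rm SOMA},\ r_{\rm RAN}\le1-\frac1{M(M+1)},\qquad r_{\rm SYS}\le\frac{\rho+\sqrt{\rho^2+4M(M-1)}}{2M}.$$
For every $\epsilon>0$, each bound is strictly smaller than its counterpart in (3).

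For large budgets, the exponent can be determined exactly.

**Theorem 6 (The exponent for two components).** For each of the three samplers and all $\epsilon>0$,
$$c\,e^{5\epsilon/4}\le T(2,\epsilon)\le C(1+\epsilon)^2e^{5\epsilon/4}.$$

Both theorems are proved in Appendix A.4.

**Remark 4.** We do not determine the polynomial prefactor for Sys-IMwG, and we do not claim that the factors $e^{2\epsilon}$ and $(1+\epsilon)^2$ are optimal. Like (3), our results concern the imputation step at a fixed parameter. Particular mechanisms can converge much faster than the worst case.

## A PROOFS AND TECHNICAL RESULTS

### A.1 Proofs of Section 3

For a function $g$, write $G_i(x)=g(x)-\int g([x_{-i},y])f(dy)$.

**Lemma 7.** The $i$-th term of $\mathcal D(g)$, including the factor $1/2$, is at least $\pi(G_i^2)$.

*Proof.* Fix $x_{-i}$. Let $(w,G)$ and $(w',G')$ be the values of $(\eta,G_i)$ at two independent draws from $f$. Since $\mathbb EG=0$,
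$$\tfrac12\mathbb E[(w+w')(G-G')^2]=\mathbb E[wG^2]+\mathbb Ew\,\mathbb EG^2.$$
The kernel $\min(w,w')=\int_0^\infty 1_{w>s}1_{w'>s}\,ds$ is positive semidefinite, so
$$\tfrac12\mathbb E[\min(w,w')(G-G')^2]\le\mathbb E[\min(w,w')G^2]\le\mathbb Ew\,\mathbb EG^2.$$
Subtract, and integrate over $x_{-i}$. ∎

For $0<t<1$, let $h_t(\sigma)=(1-t)e^{t\sigma}+te^{-(1-t)\sigma}$. This function is strictly convex, with minimum $h_t(0)=1$. Hence there is a unique $\tau=\tau(t)\in(-\epsilon,\epsilon)$ with
$$h_t(\tau+\epsilon)=h_t(\tau-\epsilon)=:K_t.$$
Put $S(x)=\log(\sinh x/x)$. Solving for $\tau$ gives
$$\lambda(t):=\frac{te^{-\tau}}{1-t}=\frac{\sinh(t\epsilon)}{\sinh((1-t)\epsilon)},\qquad \log K_t=S(\epsilon)-tS(t\epsilon)-(1-t)S((1-t)\epsilon).$$
Thus $\lambda$ increases from $0$ to $\infty$, $\lambda(1-t)=1/\lambda(t)$, and $K_{1-t}=K_t$.

**Lemma 8.** For $0<t<1$,
$$K_t\le\cosh(\epsilon/2)\,e^{-c\bar\epsilon^2(t-1/2)^2},\qquad K_t\le e^{2\epsilon t},\qquad \max\{(M/\lambda)^t,(M\lambda)^{1-t}\}\le2K_t.$$

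*Proof.* We have $K_{1/2}=\cosh(\epsilon/2)$, and $S',S''\ge0$ on $(0,\infty)$. The second derivative of $tS(t\epsilon)$ is $2\epsilon S'(t\epsilon)+t\epsilon^2S''(t\epsilon)$. One of $t,1-t$ is at least $1/2$, so
$$(\log K_t)''\le-2\epsilon S'(\epsilon/2)\le-c\bar\epsilon^2.$$
Symmetry about $1/2$ gives the first bound. The second follows from $h_t(\sigma)\le e^{t\sigma}$ for $\sigma\ge0$.

Finally, $K_t\ge(1-t)e^{t(\tau+\epsilon)}=t^t(1-t)^{1-t}(M/\lambda)^t\ge\frac12(M/\lambda)^t$. Replacing $t$ by $1-t$ gives the remaining bound. ∎

A maximal coupling $(X,Y)$ of two $f$-densities $a,b$ has the following properties. On $\{X=Y\}$ the common value has density $\min(a,b)$. On $\{X\ne Y\}$, the variables $X$ and $Y$ have densities $(a-b)_+$ and $(b-a)_+$.

**Lemma 9 (Cost of one record).** Let $(X,Y)$ be such a coupling, and put $\theta=a(X)/b(Y)$. Set $Z=Y$ with conditional probability $q=\lambda(t)\theta/(1+\lambda(t)\theta)$, and $Z=X$ otherwise. For every measurable $\phi\ge0$,
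$$\mathbb E\left[\frac{M^{(1-t)1_{Z\ne X}+t1_{Z\ne Y}}}{a(X)^{1-t}b(Y)^t}\,\phi(Z)\right]\le K_t\int\phi\,df.$$

*Proof.* With $\sigma=\tau-\log\theta$, we have $1-q=(1-t)e^{t\sigma}/h_t(\sigma)$ and $q=te^{-(1-t)\sigma}/h_t(\sigma)$. Since $h_t\ge1$, the conditional expectation given $(X,Y)$ is at most
$$(1-t)e^{t(\tau+\epsilon)}\frac{\phi(X)}{a(X)}+te^{(1-t)(\epsilon-\tau)}\frac{\phi(Y)}{b(Y)}\qquad\text{on }\{X\ne Y\}.$$
Add the contribution of $\{X=Y\}$ and write the result as an integral against $\phi\,df$.

At a point where $a>0$ and $z=b/a\le1$, the coefficient is $z^{1-t}+(1-t)e^{t(\tau+\epsilon)}(1-z)$. The weighted AM–GM inequality gives
$$z^{1-t}\le(1-t)ze^{t(\tau+\epsilon)}+te^{-(1-t)(\tau+\epsilon)},$$
so the coefficient is at most $h_t(\tau+\epsilon)=K_t$.

At a point where $z=a/b<1$, the coefficient is $z^t+te^{(1-t)(\epsilon-\tau)}(1-z)$. The same argument bounds it by $h_t(\tau-\epsilon)=K_t$. ∎

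*Proof of Theorem 2.* By truncation, assume that $g$ is bounded and nonconstant. Subtract a constant and rescale so that $\pi(g_+^2)=\pi(g_-^2)=1$. Then $\operatorname{Var}_\pi(g)\le2$. Since $\cosh^n(\epsilon/2)\ge1+n\epsilon^2/8$, the claim holds if $\mathcal D(g)>1/600$. Assume from now on that $\mathcal D(g)\le1/600$.

**Step 1: the coupling.** Generate $X\sim g_+^2\pi$ and $Y\sim g_-^2\pi$ record by record. Let $a_i$ and $b_i$ be the conditional $f$-densities of record $i$ under these two laws, given $X_{<i}$ and $Y_{<i}$ respectively. Draw $(X_i,Y_i)$ from their maximal coupling.

Put $A_i=a_i(X_i)$, $B_i=b_i(Y_i)$ and $\theta_i=A_i/B_i$. Then
$$\prod_iA_i=\eta(X)g(X)^2,\qquad\prod_iB_i=\eta(Y)g(Y)^2. \tag{5}$$
Let $D=\{i:X_i\ne Y_i\}$ and $d=|D|$. For $i\in D$, define the positive numbers
$$\delta_i=1-b_i(X_i)/A_i,\qquad \delta_i'=1-a_i(Y_i)/B_i.$$

**Step 2: a regular event.** We claim that, with probability at least $1/2$, all of the following hold.

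- (i) Every $A_i$ and $B_i$ lies in $[1/(4M),4M]$.
- (ii) The numbers $\delta_i,\delta_i'$ that exceed $4\bar\epsilon$ have sum at most $1$.
- (iii) The remaining numbers $\delta_i,\delta_i'$ have sum at most $128n\bar\epsilon^2$.

Let $e(a)$ be the squared distance from $\sqrt a$ to $[M^{-1/2},M^{1/2}]$. Let $\alpha_i(x_{\le i})$ be the integral of $\eta g_+^2$ over the later records, so that $a_i=\alpha_i/\alpha_{i-1}$. Define $\tilde\alpha_i$ in the same way, with $g_+$ replaced by its $f$-average over $x_i$.

By (1), $\tilde\alpha_i$ varies by a factor at most $M$ in $x_i$. After normalization to an $f$-density in $x_i$, it takes values in $[1/M,M]$. (If it vanishes, use the density $1$.) Apply the inequality
$$\|\xi\|\,\big\|\xi/\|\xi\|-\zeta/\|\zeta\|\big\|\le2\|\xi-\zeta\|$$
in $L^2(f)$ to $\sqrt{\alpha_i}$ and $\sqrt{\tilde\alpha_i}$. Squaring and integrating over $x_{<i}$ gives
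$$\mathbb E\int e(a_i)\,df\le4\int(\sqrt{\alpha_i}-\sqrt{\tilde\alpha_i})^2d\mu\le4\,\Big\|g_+-\int g_+\,f(dx_i)\Big\|^2.$$
The last step is the triangle inequality for the $L^2$ norm over the later records. The same argument applies to $b_i$ and $g_-$. Lemma 7 and $\mathcal D(g_+)+\mathcal D(g_-)\le\mathcal D(g)$ now give
$$\sum_i\mathbb E\int(e(a_i)+e(b_i))\,df\le4\mathcal D(g). \tag{6}$$

If $a\notin[1/(4M),4M]$, then $a\le4e(a)$. So (i) fails with probability at most $16\mathcal D(g)$.

Next suppose $\delta=1-b/a>4\bar\epsilon$. Since $1-1/M\le\bar\epsilon$,
$$\delta\sqrt a/2\le\sqrt a-\sqrt b\le\bar\epsilon\sqrt a+\sqrt{e(a)}+\sqrt{e(b)}.$$
Hence $a\delta^2\le32(e(a)+e(b))$. On $\{i\in D\}$, the conditional density of $X_i$ is $(a_i-b_i)_+=a_i\delta$, and symmetrically for $Y_i$. By (6), the sum in (ii) has mean at most $128\mathcal D(g)$. The sum in (iii) has mean at most $32n\bar\epsilon^2$. By Markov's inequality, the total failure probability is at most $144/600+1/4<1/2$.

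**Step 3: the path.** Given $(X,Y)$, draw independent times $U_i\in(0,1)$ with distribution functions
$$q_i(t)=\frac{\lambda(t)\theta_i}{1+\lambda(t)\theta_i}.$$
Start at $X$ and switch record $i$ to $Y_i$ at time $U_i$. For $i\in D$, let $Z_i^-$ and $Z_i^+$ be the states just before and after this switch. Let $k_i$ be the number of earlier switches in $D$. The $k_i$ are distinct almost surely. Since $Z_i^\pm$ differ only in record $i$,
$$\Gamma:=g(X)-g(Y)=\sum_{i\in D}\big(G_i(Z_i^-)-G_i(Z_i^+)\big). \tag{7}$$
Also $g(X)>0>g(Y)$, so $\Gamma\ge\max(|g(X)|,|g(Y)|)$.

Fix $i$ and $t$. Let $Z$ be the state at time $t$ with record $i$ held at $X_i$, and let $k$ be its Hamming distance from $X$. The triples $(X_j,Y_j,U_j)$ can be generated in order of $j$, so we may integrate them out from $j=n$ down to $j=1$. For $j\ne i$ use Lemma 9. For $j=i$ use that $X_i$ has density $(a_i-b_i)_+$ on $\{i\in D\}$. For every $\phi\ge0$ on $\mathbb X^n$, this gives
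$$\mathbb E\left[\frac{1_{i\in D}}{A_i\delta_i}\,\frac{M^{(1-t)k+t(d-1-k)}}{\prod_{j\ne i}A_j^{1-t}B_j^t}\,\phi(Z)\right]\le K_t^{n-1}\int\phi\,d\mu. \tag{8}$$

Put $t_*=\min(t,1-t)$ and $k_0=d/2+\log(\eta(X)/\eta(Y))/(2\epsilon)$. By (1), $\eta(Z)$ is at least each of $\eta(X)M^{-k}$ and $\eta(Y)M^{-(d-k)}$. The logarithms of these two bounds differ by $2\epsilon|k-k_0|$. Therefore
$$\eta(Z)\,M^{(1-t)k+t(d-k)}\ge\eta(X)^{1-t}\eta(Y)^t\,e^{2\epsilon t_*|k-k_0|}.$$
Taking $\phi=\eta G_i^2$ in (8) and using (5), we obtain
$$\mathbb E\left[1_{i\in D}\,\frac{e^{2\epsilon t_*|k-k_0|}}{\delta_i(M\theta_i)^t}\,\frac{G_i(Z)^2}{\Gamma^2}\right]\le K_t^{n-1}\pi(G_i^2). \tag{9}$$

Let $V=\int_0^1K_t^n\,dt$, and define the probability density $\omega(t)=\frac12+K_t^n/(2V)$. For $i\in D$, set
$$R_i=\delta_i\,(M\theta_i)^t\,q_i'(t)\,\frac{K_t^{n-1}}{\omega(t)}\,e^{-2\epsilon t_*|k_i-k_0|},$$
$$R_i'=\delta_i'\,(M/\theta_i)^{1-t}\,q_i'(t)\,\frac{K_t^{n-1}}{\omega(t)}\,e^{-2\epsilon t_*|k_i+1-k_0|},$$
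both evaluated at $t=U_i$.

Multiply (9) by $\omega(t)/K_t^{n-1}$ and integrate over $t$. Given all the other variables, $U_i$ has density $q_i'>0$. Hence
$$\mathbb E\left[1_{i\in D}\frac{G_i(Z_i^-)^2}{\Gamma^2R_i}\right]\le\pi(G_i^2).$$
Holding record $i$ at $Y_i$ gives the same bound for $Z_i^+$ and $R_i'$. Put $R=\sum_{i\in D}(R_i+R_i')$. Cauchy–Schwarz in (7), followed by Lemma 7, yields
$$\mathbb E[1/R]\le2\mathcal D(g). \tag{10}$$

**Step 4: bounding $R$ on the regular event.** Let $t_0=1/(4+\epsilon)$. We split the switches according to their time $t=U_i$.

*Case (a): $t_*\ge t_0$.* With $o=\lambda\theta_i$, we have $q_i'=(\lambda'/\lambda)\,o/(1+o)^2$. By Lemma 8, both $(M\theta_i)^tq_i'$ and $(M/\theta_i)^{1-t}q_i'$ are at most $2K_t\lambda'/\lambda$. Moreover,
$$\lambda'/\lambda=\epsilon\coth(t\epsilon)+\epsilon\coth((1-t)\epsilon)\le2\epsilon+2/t_0=8+4\epsilon.$$
Since $\omega\ge K_t^n/(2V)$,
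$$R_i\lesssim(1+\epsilon)V\,\delta_i\,e^{-2\epsilon t_0|k_i-k_0|},$$
and likewise for $R_i'$. Terms whose $\delta$ exceeds $4\bar\epsilon$ are controlled by (ii). For the others, the $k_i$ are distinct and
$$4\bar\epsilon\sum_{k\in\mathbb Z}e^{-2\epsilon t_0|k-k_0|}\le4\bar\epsilon\,(3+4/\epsilon)\le28.$$
So these switches contribute at most $C(1+\epsilon)V$ to $R$.

*Case (b): $t_*<t_0$.* By symmetry, suppose $t<t_0$, so that $t\le1/4$ and $t\epsilon\le1$. Then
$$\lambda'=\frac{\epsilon\sinh\epsilon}{\sinh^2((1-t)\epsilon)}\lesssim\frac{\epsilon}{\sinh\epsilon}\lesssim\frac{1+\epsilon}M.$$
By (i), $\theta_i\le16M^2$, so $(M\theta_i)^t\lesssim1$. Since $q_i'\le\theta_i\lambda'$, both $(M\theta_i)^tq_i'$ and $(M/\theta_i)^{1-t}q_i'$ are at most $C(1+\epsilon)M$.

Use $M\le4\cosh^2(\epsilon/2)$, bound one factor $K_t$ by $e^2$, and apply the first bound of Lemma 8 to the other $n-2$ factors. This gives
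$$MK_t^{n-1}\lesssim\cosh^n(\epsilon/2)\,e^{-cn\bar\epsilon^2}.$$
By $\omega\ge1/2$, (ii) and (iii), these switches contribute at most
$$C(1+\epsilon)\cosh^n(\epsilon/2)\,e^{-cn\bar\epsilon^2}(1+n\bar\epsilon^2).$$

Lemma 8 also gives $V\lesssim\cosh^n(\epsilon/2)/(1+\bar\epsilon\sqrt n)$. Thus, with probability at least $1/2$,
$$R\lesssim(1+\epsilon)\frac{\cosh^n(\epsilon/2)}{1+\bar\epsilon\sqrt n}.$$
Together with (10) and $\operatorname{Var}_\pi(g)\le2$, this proves the theorem. ∎

### A.2 From Spectral Gaps to Convergence Rates

Operators now act on the mean-zero subspace of $L^2(\pi)$. Write $\operatorname{spr}$ for the spectral radius and $\gamma=\inf_{\|g\|=1}\langle g,(I-P)g\rangle$ for the spectral gap. Part (b) below uses the odd-cycle method of Diaconis and Stroock (1991). Part (c) adapts an argument of Gaitonde and Mossel (2024) from projections to positive contractions.

**Lemma 10.**

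(a) For SOMA and Ran-IMwG, $r\le\max\{1-1/(nM),\|P\|\}$. Also $r_{\rm SYS}^n\le\max\{1-1/M,\operatorname{spr}(P_1\cdots P_n)\}$.

(b) Each $P_i$ is positive semidefinite, and $I+P_{\rm SOMA}\succeq M^{-2}I$. If $n=2$, then also $I+P_{\rm SOMA}\succeq cM^{-1}I$.

(c) $\|P_1\cdots P_n\|^2\le1-\gamma_{\rm RAN}/n$.

*Proof.* (a) Put $\kappa=1-1/(nM)$ and fix $s$. By (2), the probability that some record is never replaced in $s$ iterations is at most $n\kappa^s$.

On each of the finitely many replacement patterns covering all records, the final state consists of $n$ specified offers. The corresponding part of its law is dominated by $\mu\le M^n\pi$. So, for bounded mean-zero $\psi$ and a finite constant $C_s$,
$$\|P^t\psi\|_\infty\le n\kappa^s\|P^{t-s}\psi\|_\infty+C_s\|P^{t-s}\psi\|.$$
Iterating gives $r\le\max\{n^{1/s}\kappa,\operatorname{spr}(P)\}$. Let $s\to\infty$. For Sys-IMwG, apply the argument to whole sweeps, with $\kappa=1-1/M$.

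(b) The first claim holds because $\min(w,w')$ is a positive semidefinite kernel and rejection adds a nonnegative multiplication operator.

For SOMA, put $\bar p_i(x)=\int p_i(x,y)f(dy)$ and abbreviate $x^y=[x_{-i},y]$. Then
$$\langle g,(I+P)g\rangle=\frac12\sum_i\iint p_i(x,y)(g(x)+g(x^y))^2\,d\pi\,df+2\pi\Big(\big(1-\sum_i\bar p_i\big)g^2\Big).$$
Use $p_i\ge1/(nM)$ and $f(dy)\ge\pi(dy\mid x_{-i})/M$. Independent copies $\xi,\xi'$ satisfy $\mathbb E(\xi+\xi')^2\ge2\mathbb E\xi^2$, so the right side is at least $\|g\|^2/M^2$.

For $n=2$, square the identity
$$2g(x)=(g(x)+g(x^y))+(g(x)+g(x^{y'}))-(g(x^y)+g(x^{y'}))$$
and integrate against $p_i(x,y)p_i(x,y')\,\pi(dx)f(dy)f(dy')$. For the third term, reversibility and (2) give
$$\eta(x)p_i(x,y)p_i(x,y')\le\eta(x^y)\le2M\eta(x^y)p_i(x^y,y').$$
Hence $\pi(\bar p_i^2g^2)\lesssim M\langle g,(I+P)g\rangle$. At each $x$, one of $\bar p_1$, $\bar p_2$ and $1-\bar p_1-\bar p_2$ is at least $1/3$, which proves the claim.

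(c) Let $\|g_0\|=1$, $g_i=P_ig_{i-1}$ and $\Delta_i=\|g_{i-1}\|^2-\|g_i\|^2$. Since $0\preceq P_i\preceq I$,
$$\|g_{i-1}-g_i\|^2\le\langle g_{i-1},(I-P_i)g_{i-1}\rangle\le\Delta_i.$$
The triangle inequality gives $\|(I-P_i)^{1/2}g_0\|\le\sum_{j\le i}\sqrt{\Delta_j}$. Squaring and averaging over $i$ gives $\gamma_{\rm RAN}\le n(1-\|g_n\|^2)$. Take the supremum over $g_0$ and pass to the adjoint. ∎

### A.3 Proofs of Section 4.1

*Proof of Theorem 3.* **Upper bounds.** By Theorem 2 and (4), SOMA and Ran-IMwG satisfy
$$1/\gamma\lesssim(1+\epsilon)^2M\cosh(\epsilon/2)\,\Lambda\lesssim M^2\Lambda.$$
Also $\Lambda\ge cn$, because $\cosh^{n-1}(\epsilon/2)\ge1+n\epsilon^2/16$. Lemma 10(a,b) gives the first two upper bounds. Parts (a) and (c) give $1-r_{\rm SYS}\ge\min\{1/(nM),\gamma_{\rm RAN}/(2n^2)\}$, which proves the third.

**Lower bounds for SOMA and Ran-IMwG.** We use a bottleneck of Curie–Weiss type. Let $f$ be uniform on $\{0,1\}$, let $k=\sum_ix_i$, and put $\xi=k-n/2$. Release $\min(k,n-k)$ with Laplace noise of scale $1/\epsilon$. This is $\epsilon$-DP, and any nonpositive output gives $\eta\propto e^{\epsilon|\xi|}$.

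Since $\int e^{\epsilon|\xi|}d\mu\ge\cosh^n(\epsilon/2)$, each level of $\xi$ has $\pi$-probability at most
$$e^{\epsilon|\xi|}\big/\big(\sqrt n\cosh^n(\epsilon/2)\big).$$
Put $L=\sqrt n/(4+4\epsilon\sqrt n)$ and $g=\max(-1,\min(1,\xi/L))$. Then $\pi(g)=0$. Since $\eta$ increases with $|\xi|$, the Paley–Zygmund inequality gives
$$\|g\|^2\ge\pi(|\xi|\ge L)\ge\mu(|\xi|\ge\sqrt n/4)\ge3/16.$$

Both chains move only between adjacent levels. If $g$ differs on two adjacent levels, one of them has $|\xi|\le\max(L,1/2)$. As $\epsilon L\le1/4$, the stationary flow between them is at most $C/(\sqrt n\cosh^{n-1}(\epsilon/2))$. The squared increments of $g$ sum to at most $2/L$. Thus $\gamma\le C/\Lambda$. On a finite space $r\ge1-\gamma$, which proves both bounds.

**Lower bound for Sys-IMwG.** Use the same target. We may assume $Cn/\Lambda<1$, since $T\ge1$.

Each $P_i$ preserves increasing functions. Indeed, by convexity of $|\cdot|$, the probability of setting record $i$ to $1$ increases with the other records. It is at most $1/2$ if $x_i=0$ and at least $1/2$ if $x_i=1$.

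Since $P_{\rm RAN}\succeq0$, the normalized iterates $P_{\rm RAN}^tg/\|P_{\rm RAN}^tg\|$ converge to an increasing mean-zero eigenfunction $\psi$. Its eigenvalue $1-\beta$ is at least the Rayleigh quotient of $g$, so $\beta\le C/\Lambda$.

For increasing $\phi$, the numbers $\langle\psi,(I-P_i)\phi\rangle$ are nonnegative and sum to $n\beta\langle\psi,\phi\rangle$. Therefore $\langle\psi,P_i\phi\rangle\ge(1-n\beta)\langle\psi,\phi\rangle$. Iterating,
$$\langle\psi,P_{i_1}\cdots P_{i_t}\psi\rangle\ge(1-n\beta)^t$$
for every update sequence. Hence $r_{\rm SYS}\ge1-Cn/\Lambda$. ∎

### A.4 Proofs of Section 4.2

*Proof of Theorem 5.* We use the standard link between two-component samplers and maximal correlation; see Qin and Jones (2022). Let $\Pi_i$ be conditional expectation given $x_{-i}$.

By (1), the odds of an event under $\pi(\cdot\mid x_1)$ and $\pi(\cdot\mid x_1')$ differ by a factor at most $M^2$. These laws are therefore within total variation distance $\rho$, as in the Birkhoff–Hopf bound. The operator $\phi\mapsto\mathbb E[\phi(x_2)\mid x_1]$ thus contracts oscillations by $\rho$, and it is self-adjoint by symmetry. The spectral theorem gives $\|\Pi_1\Pi_2\|\le\rho$. Consequently, for $s>0$,
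$$\|\Pi_1+s\Pi_2\|\le\lambda_{\max}\begin{pmatrix}1&\rho\sqrt s\\ \rho\sqrt s&s\end{pmatrix}. \tag{11}$$

Lemma 7 and (11) with $s=1$ give
$$\mathcal D(g)\ge\sum_i\langle g,(I-\Pi_i)g\rangle\ge(1-\rho)\|g\|^2.$$
By (4), $\gamma\ge1/(M(M+1))$ for SOMA and Ran-IMwG. Lemma 10(a,b) gives their rates.

For Sys-IMwG, put $\kappa=1-1/M$. Lemma 7 gives $0\preceq P_i\preceq Q_i:=\kappa I+\Pi_i/M$, so $\operatorname{spr}(P_1P_2)\le\operatorname{spr}(Q_1Q_2)$. The claimed rate $r_*$ is the positive root of $r^2-\rho r/M-\kappa$.

Take $s=r_*^2/\kappa>1$. The right side of (11) then equals $M(s-\kappa)$. Since $Q_2^{-1}=(I-\Pi_2/M)/\kappa$, this says that $Q_1\preceq r_*^2Q_2^{-1}$. Hence $\operatorname{spr}(Q_1Q_2)\le r_*^2$, and Lemma 10(a) applies.

It remains to compare with (3). Subtracting its first two bounds from $1$ gives the smaller roots of, respectively,
$$z^2-\frac{M^2+M+4}{(M+1)^2}z+\frac4{(M+1)^3}\qquad\text{and}\qquad z^2-\Big(\frac12+\frac1M\Big)z+\frac1{2M^2}.$$
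At $z=1/(M(M+1))$, these polynomials are positive multiples of $-(M-1)^3$ and $-(M-1)$. So this $z$ exceeds both smaller roots. Finally, at $r=\sqrt{1-M^{-2}}$ we have $r^2-\rho r/M-\kappa=(\kappa-\rho r)/M>0$, so $r_*<r$. ∎

*Proof of Theorem 6.* All integrals are against $f$ in each variable. We drop the normalization of $\eta$ and write $N=\iint\eta$.

**Lower bounds.** Take $\mathbb X=\{1,2,3\}$ with $f(1)=M^{-3/4}/3$ and $f(2)=M^{-1/2}/3$, and let
$$\eta=\begin{pmatrix}M^2&M&M\\ M&M^{3/2}&M^{1/2}\\ M&M^{1/2}&1\end{pmatrix}.$$
This satisfies (1). Let $A$ be the event that some record equals $1$. The states $(1,1)\in A$ and $(2,2)\notin A$ each have unnormalized mass $M^{1/2}/9$.

Both reversible samplers satisfy $w_0p_i\le\min(w_0,w_i)$. Their unnormalized flow out of $A$ is therefore at most
$$2f(1)\sum_{x,y\in\{2,3\}}f(x)f(y)\min(M,\eta(x,y))\lesssim M^{-3/4}.$$
Testing with the standardized indicator $g$ of $A$ gives $\gamma\lesssim M^{-5/4}$.

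For Sys-IMwG on this finite space, $r_{\rm SYS}^2=\operatorname{spr}(P_1P_2)=\|P_2^{1/2}P_1^{1/2}\|^2$. Since $0\preceq I-P_i^{1/2}\preceq I-P_i$,
$$r_{\rm SYS}\ge\langle P_1^{1/2}g,P_2^{1/2}g\rangle\ge1-\tfrac32\sum_i\langle g,(I-P_i)g\rangle\ge1-CM^{-5/4}.$$

**Upper bounds: reduction.** We have $p_i^{\rm SOMA}\le2p_i^{\rm RAN}$, so $\gamma_{\rm SOMA}\le2\gamma_{\rm RAN}$. By Lemma 10 it suffices to prove
$$1/\gamma_{\rm SOMA}\lesssim J^2M^{5/4},\qquad J=1+\log_2M.$$
SOMA commutes with exchanging the two records, so we may treat symmetric and antisymmetric $g$ separately. In either case, $N\langle g,(I-P_{\rm SOMA})g\rangle\ge E/2$, where
$$E=\iiint\frac{\eta(x,y)\,\eta(x,y')}{\max\{\eta(x,y),\eta(x,y'),\eta(y,y')\}}\,(g(x,y)-g(x,y'))^2.$$
Set $h=g$ in the symmetric case and $h=|g|$ in the antisymmetric case. Then $h$ is symmetric, and
$$\iiint\min\{\eta(x,y),\eta(x,y')\}\,(h(x,y)-h(x,y'))^2\le3E. \tag{12}$$
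To see this, view the three pairs from $x,y,y'$ as the vertices of a triangle. The weights in $E$ and (12) agree on the two edges meeting the pair with largest $\eta$. In (12), the term of the third edge is at most twice the sum of the other two.

**Blocks.** Let $\ell(y)=\operatorname{ess\,inf}_x\eta(x,y)$, and scale $\eta$ so that $1\le\ell\le M$. Put $\ell_j=2^j$, $B_j=\{\ell_j\le\ell<2\ell_j\}$ and $f_j=f(B_j)$, discarding null blocks. There are at most $J$ blocks, and
$$\ell_j\le\eta(x,y)\le2M\ell_j\qquad\text{almost everywhere on }\mathbb X\times B_j.$$
Let $u(y)=\int h(x,y)f(dx)$, and let $u_j$ be the average of $u$ on $B_j$. Jensen's inequality and (12) give
$$\iint\eta\,(h-u(y))^2\lesssim ME,\qquad \ell_j\iint_{\mathbb X\times B_j}(h-u(y))^2\lesssim E, \tag{13}$$
$$\operatorname{Var}_f(u)\lesssim E,\qquad \min(\ell_j,\ell_k)\iint_{B_j\times B_k}(u(y)-u(y'))^2\lesssim E. \tag{14}$$

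Call $Q=B_i\times B_j$ a *cell of type $j$* if $f_i\le f_j$. The cells and their transposes cover $\mathbb X^2$ up to a null set. Write $m(Q)=\iint_Q\eta$. By (13), and by (14) with $k=j$,
$$m(Q)\le2M\ell_jf_j^2,\qquad \iint_Q\eta\,(h-u_j)^2\lesssim ME+M\ell_jf_j\int_{B_j}(u-u_j)^2\lesssim ME. \tag{15}$$

**Symmetric functions.** Take cells $Q,Q'$ of types $j,k$, labelled so that $\nu=\ell_j/\ell_k\ge1$. Put $m=\min(m(Q),m(Q'))$. We claim that
$$m\,(u_j-u_k)^2\lesssim M^{5/4}E. \tag{16}$$
By (15), $f_j\ge\sqrt{m/(2M\ell_j)}\ge\sqrt{m/2}/M$, and likewise for $f_k$.

*Case (a): $m\le\sqrt M$.* The first bound in (14) gives $(u_j-u_k)^2\lesssim E/\min(f_j,f_k)$. The left side of (16) is therefore $\lesssim M\sqrt m\,E$.

*Case (b): $\nu\le\sqrt M$.* The second bound in (14) gives $\ell_kf_jf_k(u_j-u_k)^2\lesssim E$. The left side of (16) is therefore $\lesssim M\sqrt\nu\,E$.

*Case (c): $m,\nu>\sqrt M$.* Draw $(x,y')$ with density $\eta1_{Q'}/m(Q')$, and independently draw $y$ from $f(\cdot\mid B_j)$. Then
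$$u_j-u_k=\mathbb E[u(y)-h(x,y)]+\mathbb E[h(x,y)-h(x,y')]+\mathbb E[h(x,y')-u_k].$$
The density of $x$ is at most $2M\ell_k/m(Q')$, and
$$\eta(x,y')\le(2M/\nu)\min\{\eta(x,y),\eta(x,y')\}.$$
By (13) and (12) respectively, the squares of the first two terms are $\lesssim ME/(\nu f_jm(Q'))$. By (15), the square of the third is $\lesssim ME/m(Q')$. The left side of (16) is thus
$$\lesssim\Big(M+\frac{M^2}{\nu\sqrt m}\Big)E\lesssim M^{5/4}E.$$

This proves (16). Let $k$ be the type of a cell of largest mass. Summing (15) and (16) over the at most $J^2$ cells gives
$$N\operatorname{Var}_\pi(h)\le\iint\eta\,(h-u_k)^2\lesssim J^2M^{5/4}E.$$

**Antisymmetric functions.** Fix $j$. For each $x$, split $B_j$ dyadically into at most $J$ classes on which $\eta(x,\cdot)$ varies by a factor at most $2$. Antisymmetry gives
$$g(y,x)+g(y',x)=\big(g(y,x)-g(y,y')\big)+\big(g(y',x)-g(y',y)\big).$$
If $y,y'$ lie in the same class, both differences have weight at least $\ell_j/2$ in $E$. For any class $F$,
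$$\iint_{F\times F}(g(y,x)+g(y',x))^2\ge2f(F)\int_Fg(y,x)^2.$$
Writing $\chi(x,y)$ for the measure of the class containing $y$, we obtain
$$\ell_j\iint_{\mathbb X\times B_j}\chi h^2\lesssim E.$$
Since $\chi\le f_j$, (13) and (14) give $\ell_j\iint_{\mathbb X\times B_j}\chi(h-u_j)^2\lesssim E$. By Cauchy–Schwarz, $\iint_{\mathbb X\times B_j}\chi\ge f_j^2/J$. Hence $\ell_jf_j^2u_j^2\lesssim JE$.

By (15), every cell satisfies $\iint_Q\eta g^2\lesssim JME$. Summing over cells,
$$N\|g\|^2\lesssim J^3ME\lesssim J^2M^{5/4}E.$$
This establishes the required gap in both cases. ∎
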